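# A Speed–Stability Trade-off for Approximate Best Response Gradients in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for learning Bayesian Nash Equilibrium (BNE) slow down as an auction grows. In the uniform first-price auction with $n$ bidders and a shared linear strategy, Huang et al. (2025) showed that the utility gradient needs $\Theta(n^2\log\frac1d)$ steps for local accuracy $d$. They removed the factor $n^2$ by regressing bids onto an approximate best response. We prove that, within this framework, such a gain must be paid for in stability. We consider all rules that compute a target bid from the value, the current bid and the market price distribution, subject to a first-order regularity condition. The rules are run with exact gradients and a constant step size. Suppose a rule keeps the BNE locally stable in a family of nearly uniform power-law auctions, for every number of bidders and all smooth two-parameter models that contain the BNE. Then it needs $\Omega(n^2\log\frac1d)$ steps in the uniform linear setting itself. The utility gradient has this stability, so its rate is optimal among such rules. If the rule may also be tuned to $n$, and the exponents of the priors range over $[1,1+\eta]$ with $80/n\le\eta\le1/10$, the optimal worst-case local rate of a stable rule is $\Theta(\eta n\log\frac1d)$.

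## 1. Introduction

First-price auctions allocate advertising slots and public contracts, and predictions about them rest on Bayesian Nash Equilibrium (BNE). Closed-form equilibria are rare, particularly when bidders have different priors. A common remedy is to parametrize the bidding functions and train them by gradient ascent on utility (Bichler et al., 2021; Kohring et al., 2023).

Huang et al. (2025) identified a weakness of this approach. With many bidders, a low value almost never wins and therefore contributes almost no gradient. In the uniform auction with a shared linear strategy, this causes a slowdown of order $n^2$. Their *BR gradient* and *approximate BR gradient* instead move each bid toward an exact or approximate best response (BR), and they converge locally at a rate independent of $n$. The authors leave more general auctions and strategies to future work.

The framework offers much freedom, since the target could also come from a higher-order expansion, a proximal step or a transformed utility. One might therefore hope for a target that keeps the bidder-independent rate and still converges when the priors and the model change. In this work, we show that no regular target does both. Stability under slightly asymmetric priors *forces* a rule to discount low values as the utility gradient does, and this discount is the source of the factor $n^2$.

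All our results concern local behavior, exact gradients and constant step sizes. They hold for the regular rules and nearly uniform power-law auctions defined in Section 2.

- **Rigidity.** To first order, every stable rule is a reweighted utility gradient, and the shape of the weight cannot depend on the strength of the competition (Theorem 3.5). Both methods of Huang et al. are unstable for some two-parameter model under arbitrarily small asymmetry, even when bidders with equal priors share parameters.
- **A tight quadratic lower bound.** A single rule that is stable for every number of bidders needs $\Omega(n^2\log\frac1d)$ steps in the setting of Huang et al. (Theorem 4.2). We prove that the utility gradient is stable (Theorem 3.3), so it attains this bound.
- **A tight bound for tuned rules.** A stable rule designed for one value of $n$ can lower the worst-case dependence to linear, and no further (Theorem 4.3).

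## 2. Preliminaries

### 2.1. Auction Game

We study single-item first-price auctions with $n\ge2$ risk-neutral bidders and independent private values. The *market price* of bidder $i$ is the highest opposing bid. If its cdf is $G_i$, the *ex-interim* utility is $\bar u_i(v,b)=(v-b)G_i(b)$. We write $\mathrm{br}_i(v)$ for a maximizer over $b\ge0$.

Fix $0<\eta\le\frac1{10}$. Given exponents $p_1,\dots,p_n$ and a scale $s>0$, put
$$P_i=\sum_{j\ne i}p_j,\qquad \kappa_i=\frac{P_i}{P_i+1},\qquad \bar v_i=\frac{s}{\kappa_i},\qquad F_i(v)=\Big(\frac v{\bar v_i}\Big)^{p_i}\ \text{ on }[0,\bar v_i].$$
The auction with priors $F_i$ is **$\eta$-uniform** if $p_i\in[1,1+\eta]$ and $|\bar v_i-1|\le\eta$ for all $i$. Each $P_i$ then lies in
$$I_n=[\,n-1,\ (1+\eta)(n-1)\,].$$
We write $x=v/\bar v_i\in[0,1]$ for the normalized value and $S=\sum_ip_i$. Bidder indices are dropped in symmetric auctions.

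### 2.2. Bayesian Nash Equilibrium

A profile is a BNE if every bidder best responds at every value. Our auctions have the linear BNE
$$\beta_i^*(v)=\kappa_iv=sx.$$
Indeed, against this profile $G_i(b)=(b/s)^{P_i}$ on $[0,s]$, and $(v-b)b^{P_i}$ is maximized at $b=\kappa_iv\le s$. Linear equilibria of this kind are known (Cheng, 2006).

### 2.3. Gradient-Based Learning

As in the experiments of Huang et al., bidders with the same prior form a *group* and share one strategy. We use two kinds of model.

- In a symmetric auction, the **linear model** is $\beta(v)=wv+c$ with $\theta=(w,c)\in\mathbb R_+^2$. The BNE is $\theta^*=(\kappa,0)$.
- A **feature model** is $\beta_i(v)=s\big(x+\theta_i^\top\phi_i(x)\big)$. Here $\phi_i$ is a finite vector of linearly independent functions in $C^\infty[0,1]$ that vanish at $0$. The BNE is $\theta^*=0$. The model is *interior* if all features have compact support in $(0,1)$.

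The **benchmark** is the linear model with $n$ priors $U[0,1]$, that is, $p_i=1$ and $s=\frac{n-1}n$. This is Assumption 3.1 of Huang et al.

A **rule** is a map $T(v,b,G)$ from a value, a bid and a market price cdf to a target bid. It may use the entire function $G$. Its residual and update are
$$r_i=\beta_i(v)-T\big(v,\beta_i(v),G_i\big),\qquad g_i=\mathbb E_v\big[r_i\,\nabla_{\theta_i}\beta_i(v)\big],\qquad \theta_i^{t+1}=\theta_i^t-\alpha g_i(\theta^t).\tag{1}$$
In the linear model, each step is followed by projection onto $\mathbb R_+^2$.

**Definition 2.1 (Regular Rule).** A rule is *regular* if it has a *gain* $\omega(P,s,x)$ with the following properties.

1. For each $P$, the gain is continuous in $(s,x)\in(0,\infty)\times[0,1]$, and it is positive for $x>0$.
2. Take any $\eta$-uniform auction on which the rule is run, with an interior model or the linear model. Near $\theta^*$, the residual is measurable and is $O(\|\theta-\theta^*\|)$ uniformly in $x\in(0,1)$. For each fixed $x\in(0,1)$,
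$$r_i=\omega(P_i,s,x)\big(\beta_i(v)-\mathrm{br}_i(v)\big)+o(\|\theta-\theta^*\|).$$

In words, the target moves the bid toward the best response, and the gain says how far. We do not restrict how the gain depends on the strength $P$ of the competition.

## 3. Stability of Learning Rules

### 3.1. Existing Rules

The three methods analyzed by Huang et al. have the form (1).

- The *utility gradient* uses $T=b+\gamma\,\partial_b\bar u$ for a constant $\gamma>0$.
- The *BR gradient* uses $T=\mathrm{br}(v)$.
- The *approximate BR gradient* uses $T=b-\partial_b\bar u/\partial_b^2\bar u$ when $\partial_b^2\bar u<0$ and $|\partial_b\bar u|$ is below a fixed positive tolerance. Otherwise it uses $T=b+\gamma\,\partial_b\bar u$.

**Proposition 3.1 (Gains).** *These rules are regular. The utility gradient has gain $\gamma(P+1)x^{P-1}/s$, and the other two have gain $1$.*

We require only a weak form of stability, which makes the lower bounds stronger.

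**Definition 3.2 (Stable Rule).** A rule is *$(n,\eta)$-stable* if the following holds for every $\eta$-uniform auction with $n$ bidders in two groups. For every interior model with one feature per group, some step size $\alpha>0$ makes $\theta^*$ Lyapunov stable. That is, the iterates stay in any prescribed neighborhood of $\theta^*$ when they start close enough to it.

These models have two parameters and contain the exact BNE, and no rate of convergence is demanded. The utility gradient satisfies considerably more.

**Theorem 3.3 (Utility Gradient Stability).** *In every $\eta$-uniform auction and every feature model, the utility gradient with a sufficiently small step size converges to $\theta^*$ locally at a geometric rate. In particular, it is $(n,\eta)$-stable for all $n\ge2$.*

### 3.2. Rigidity of Stable Rules

A best response reacts to the *slope* of an opponent's error. In suitable error coordinates $z_1,z_2$, two bidders therefore interact through the terms
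$$\int W_1z_1z_2'\quad\text{and}\quad\int W_2z_2z_1',\qquad\text{where }W_i(x)\propto\omega(P_i,s,x)\,x^{p_i+2}.$$
If $W_1$ and $W_2$ are proportional, a weighted sum of these terms can be integrated by parts, and the slopes disappear. Otherwise, rapidly varying errors can reinforce each other.

**Lemma 3.4 (Mismatched Gains).** *Consider an $\eta$-uniform auction in which bidder 1 has exponent $p$ and all other bidders have exponent $q\ne p$. Suppose a regular rule is such that $x^{-P_1}\omega(P_1,s,x)$ and $x^{-P_2}\omega(P_2,s,x)$ are not proportional on $(0,1)$. Then there is an interior model, with one feature per group, in which $\theta^*$ is unstable for every step size.*

A gain of $1$ always meets this hypothesis. Hence the BR gradient and the approximate BR gradient are not $(n,\eta)$-stable for any $n\ge2$ or any $\eta$. Applying the lemma to many auctions determines how a stable gain must depend on $P$.

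**Theorem 3.5 (Rigidity).** *Let a regular rule be $(n,\eta)$-stable. Let $s$ satisfy $|s(1+1/P)-1|\le\eta$ for all $P\in I_n$. Then for each $P\in I_n$ there is a constant $C_{P,s}>0$ such that*
$$\omega(P,s,x)=C_{P,s}\;x^{P-(n-1)}\,\omega(n-1,s,x)\qquad\text{for all }x\in(0,1].$$

Each additional unit of competition must therefore multiply the gain by a factor $x$, up to a constant. This is exactly how the utility gradient behaves.

## 4. Convergence Rate of Stable Rules

### 4.1. Convergence Rate in the Linear Model

For the linear model, define the worst local error ratio after $t$ steps by
$$E_t(\alpha)=\limsup_{\theta^0\to\theta^*,\ \theta^0\in\mathbb R_+^2}\frac{\|\theta^t-\theta^*\|}{\|\theta^0-\theta^*\|}.$$
For $0<d\le\frac12$, let $N(d)$ be the least $t$ such that some $\alpha>0$ satisfies $E_{t'}(\alpha)\le d$ for all $t'\ge t$. A guarantee $\|\theta^t-\theta^*\|\le C\rho^t\|\theta^0-\theta^*\|$ on any neighborhood, however small, implies $E_t\le C\rho^t$. Lower bounds on $N(d)$ therefore apply to all such guarantees.

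The rate is governed by the *tilted prior*, the probability law proportional to $\omega(P,s,v/\bar v)\,dF(v)$. Let $m_1,m_2$ be its first two moments, and put
$$V=m_2-m_1^2,\qquad \Delta=V/m_1.$$

**Lemma 4.1.** *Consider a regular rule and the linear model in a symmetric $\eta$-uniform auction.*

1. *If $\Delta\le\frac1{80}$, then $N(d)\ge\frac1{80\Delta}\log\frac1d$.*
2. *In all cases, $N(d)\le\big\lceil\frac{10}V\log\frac{\sqrt2}d\big\rceil$.*

The lower bound accounts for the projection and holds for every constant step size, including large ones.

### 4.2. The Quadratic Lower Bound

A rule sees the market price distribution but is not told how many bidders generate it. For large $k$, the intervals $I_k$ and $I_{k+1}$ overlap, so Theorem 3.5 can be chained across numbers of bidders. The accumulated powers of $x$ concentrate the tilted prior within $O(1/n)$ of the highest value.

**Theorem 4.2 (Quadratic Lower Bound).** *Fix $0<\eta\le\frac1{10}$. Let a single regular rule be $(k,\eta)$-stable for all sufficiently large $k$. Then there are $C_0>0$ and $n_1$, depending only on the rule and $\eta$, such that the benchmark with $n\ge n_1$ bidders has*
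$$N(d)\ge C_0\,n^2\log\frac1d\qquad\text{for all }0<d\le\tfrac12.$$
*The utility gradient satisfies the hypothesis and has $N(d)=O(n^2\log\frac1d)$ in the benchmark.*

The step size may be chosen separately for each $n$. Theorem 4.2 of Huang et al. establishes the rate $\Theta(n^2\log\frac1d)$ for the utility gradient. Our theorem shows that every regular rule with a rate $o(n^2)\log\frac1d$ is unstable, for some two-parameter models, in auctions arbitrarily close to the uniform one.

### 4.3. Rules Tuned to the Number of Bidders

The chain above breaks if a different rule is used for each $n$. A dependence on $n$ remains even then. Let $s_G$ be the upper endpoint of the support of $G$, put $M=\eta n$, and define
$$T(v,b,G)=b+\chi(b/s_G)\,\partial_b\bar u,\qquad \chi(y)=y^{2-n+M}e^{-2My}.\tag{Tuned Gradient}$$

**Theorem 4.3 (Tuned Convergence Rate).** *Fix $n\ge2$ and $0<\eta\le\frac1{10}$, and consider rules run only on auctions with $n$ bidders.*

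1. *Suppose $\eta n\ge80$. For every regular $(n,\eta)$-stable rule, there is a symmetric $\eta$-uniform auction in which the linear model has $N(d)\ge\frac{\eta n}{80}\log\frac1d$.*
2. *The tuned gradient is regular and has the local convergence property of Theorem 3.3. In every symmetric $\eta$-uniform auction, it achieves $N(d)=O\big((1+\eta n)\log\frac1d\big)$ in the linear model, with an absolute constant.*

*Table 1.* Local complexity of regular rules in the linear model. The last row is the worst case over symmetric $\eta$-uniform auctions with $\eta n\ge80$. The other rows concern the benchmark, and the first two rates are due to Huang et al.

| Rule | Stable | $N(d)/\log\frac1d$ |
|---|---|---|
| BR and approximate BR gradient | No | $O(1)$ |
| Utility gradient | Yes | $\Theta(n^2)$ |
| Any single rule stable for all $n$ | Yes | $\Omega(n^2)$ |
| Best stable rule tuned to $n$ and $\eta$ | Yes | $\Theta(\eta n)$ |

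## 5. Conclusion

We determined how much a regular choice of target can accelerate constant-step learning while preserving stability in nearly uniform power-law auctions. A single rule cannot improve on the quadratic rate of the utility gradient. A rule tuned to the number of bidders can reach a linear worst-case rate, and this is optimal. The vanishing weight on low values, which slows the utility gradient in symmetric auctions, is also what keeps it stable under asymmetry.

## A. Related Work

**Learning BNE in Continuous Auction Games:** The closest work is Huang et al. (2025). The update (1), the benchmark and the explanation of the quadratic slowdown are theirs. Their lower bound concerns one algorithm, and we know of no earlier bound in the number of bidders for a whole class of such rules. Bichler et al. (2023) show that monotonicity and the Minty condition fail in first-price auctions. Bichler et al. (2026) nevertheless prove global convergence of symmetric gradient play in function space for a broad class of positive weights. Their theorem does not cover bidder-specific strategies or general parametrizations. Theorem 3.5 shows that the choice of weight becomes tightly constrained when both are present.

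**Numerical Solvers and Discrete Auction Games:** Fibich & Gavish (2011) prove that backward shooting is unstable in asymmetric auctions. Heymann (2026) gives a discrete auction in which fictitious play fails to converge. Bürgermeister et al. (2026) study time averages of gradient learning in discretized auctions. These results concern particular methods.

**Impossibility Results and Function Approximation:** Comparing games that look identical to one player is the idea behind the impossibility theorem of Hart & Mas-Colell (2003). We use such comparisons to derive a rate bound in a class where convergent rules exist. In reinforcement learning, it is well known that regression onto a moving target can diverge under the wrong weighting of states (Baird, 1995; Tsitsiklis & Van Roy, 1997). Lemma 3.4 is an analogue for auctions.

## B. Limitations and Future Directions

**Theoretical Limitations:** Stability is required for all smooth interior features. The features in Lemma 3.4 oscillate, and we do not bound their frequency. We therefore make no claim that a particular neural network fails, and our results are consistent with the experiments of Huang et al. We analyze the population form of their Algorithm 1, without the warm-up and numerical curvature threshold of their implementation. The trade-off for features of bounded frequency remains open.

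**Methodological Constraints:** The lower bounds do not cover momentum, varying step sizes, or targets that take the bidder's own prior as an input. They also do not cover preconditioning in parameter space. For example, multiplying by $\Sigma^{-1}$ in (9) below removes the ill-conditioning of the linear model. A regular, stable method with a bidder-independent rate across these auctions must therefore change more than the target $T(v,b,G)$.

## C. Proofs

### C.1. Gradient Linearization

Constants in this subsection and the next may depend on the auction, the model and the rule, but not on $x$ or $\theta$.

**Feature models.** Put
$$h_j=\theta_j^\top\phi_j,\qquad z_j=\frac{p_jh_j}x,\qquad a_i=\frac{P_i(P_i+1)}{p_i},\qquad L_iz=\frac{a_iz_i}x+\sum_{j\ne i}z_j'.$$
The functions $z_j$ are smooth because $h_j(0)=0$. Extend the features smoothly past $x=1$. For small $\theta$, let $X_j$ be the inverse of $x\mapsto x+h_j(x)$. The ratio $X_j(y)/y$ is smooth in $(y,\theta)$ and equals $1-h_j(y)/y+O(\|\theta\|^2)$. As long as the bid $sy$ is below every opponent's top bid,
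$$G_i(sy)=\prod_{j\ne i}X_j(y)^{p_j}=y^{P_i}e^{\psi_i(y)},\qquad \psi_i=-\sum_{j\ne i}z_j+O(\|\theta\|^2)\ \text{ in }C^2.$$
Since $v=sx/\kappa_i$, differentiation gives
$$\partial_b\bar u_i(v,sy)=G_i(sy)\left[\frac{(P_i+1)(x-y)}y+\Big(\frac x{\kappa_i}-y\Big)\psi_i'(y)\right].\tag{2}$$
At the current bid, $y=x(1+z_i/p_i)$, this becomes
$$-\partial_b\bar u_i=\frac{x^{P_i+1}}{P_i}L_iz+O(x^{P_i}\|\theta\|^2).\tag{3}$$

In an interior model, all top bids equal $s$. For small $\theta$, the function $\log\bar u_i$ is strictly concave on $0<y<\min\{1,x/\kappa_i\}$, because $-P_i/y^2+\psi_i''<0$. A zero of the bracket in (2) in this range is therefore the unique best response.

Outside a fixed compact subinterval of $(0,1)$, both $h_i$ and $\psi_i$ vanish. There $\beta_i=\mathrm{br}_i=sx$ and $\partial_b\bar u_i=0$. On that subinterval, the implicit function theorem locates the zero at
$$y=x+\frac{x^2\psi_i'(x)}{P_i(P_i+1)}+O(\|\theta\|^2).$$
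Consequently, at the current bid,
$$\beta_i-\mathrm{br}_i=\frac{sx^2}{P_i(P_i+1)}L_iz+O(\|\theta\|^2),\qquad \partial_b^2\bar u_i=-\frac{(P_i+1)x^{P_i-1}}s\big(1+O(\|\theta\|)\big).\tag{4}$$

**Linear model.** Write $e=\theta-\theta^*=(\delta,c)$. On $[c,c+w\bar v]$ we have $G(b)=\big((b-c)/(w\bar v)\big)^P$. For $v>c$,
$$\mathrm{br}(v)=\min\{\kappa v+(1-\kappa)c,\ w\bar v+c\}.$$
For $v\le c$, every best response lies in $[0,c]$, and we take any measurable selection. Thus $\beta-\mathrm{br}=O(\|e\|)$ uniformly. For fixed $x\in(0,1)$ and small $e$,
$$\beta(v)-\mathrm{br}(v)=\delta v+\kappa c.\tag{5}$$
At the current bid,
$$\partial_b\bar u=-\frac{(P+1)x^{P-1}}{w\bar v}(\delta v+\kappa c),\qquad \partial_b^2\bar u=-\frac{Px^{P-2}}{(w\bar v)^2}\Big[\big(1+(P+1)\delta\big)v+(P-1)c\Big].\tag{6}$$

*Proof of Proposition 3.1.* The claim for the BR gradient follows from (4) and the uniform bound preceding (5). The claim for the utility gradient follows by comparing (3) with (4), and (6) with (5), using $P\ge1$.

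For small errors, (3), (4) and (6) show that the approximate BR gradient takes its second-order branch at every $x\in(0,1)$. Its residual is then $\partial_b\bar u/\partial_b^2\bar u$. In an interior model, this equals $\beta_i-\mathrm{br}_i+O(\|\theta\|^2)$ by (3) and (4). In the linear model, it equals
$$\frac w\kappa\cdot\frac{v}{(1+(P+1)\delta)v+(P-1)c}\,(\delta v+\kappa c).\tag{7}$$
Since $c\ge0$, the factor multiplying $\delta v+\kappa c$ is uniformly bounded. It tends to $1$ for each $v>0$. $\square$

**General regular rules.** The normalized value has density $p_ix^{p_i-1}$. By Definition 2.1, (4) and dominated convergence, every interior model satisfies
$$g_i=\int_0^1W_i\,\zeta_i\,L_iz\,dx+o(\|\theta\|),\qquad \zeta_i=\frac{p_i\phi_i}x,\qquad W_i=\frac{s^2\,\omega(P_i,s,x)\,x^{p_i+2}}{P_i(P_i+1)}.\tag{8}$$
In the same way, (5) shows that the linear model satisfies
$$g=\mathbb E[\omega]\,Je+o(\|e\|),\qquad J=\Sigma D,\qquad \Sigma=\begin{pmatrix}m_2&m_1\\m_1&1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix}.\tag{9}$$

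### C.2. Stability Analysis

#### C.2.1. Utility Gradient and Tuned Gradient

*Proof of Theorem 3.3.* We treat the rule $T=b+\chi(b/s_G)\partial_b\bar u$ both for $\chi\equiv\gamma$ and for the tuned $\chi$ of Section 4.3. In each case $\chi(x)x^{P_i}$ is bounded. Moreover, $b/s_G=x(1+O(\|\theta\|))$ at the current bid, so
$$\chi(b/s_G)=\chi(x)\big(1+O(\|\theta\|)\big).$$

*Step 1: the top of the bid range.* Let $H_i=h_i(1)$. The true factor of bidder $j$ in $G_i$ is $\min\{X_j,1\}^{p_j}$. Let $A_{ij}$ be the set of $x$ at which bidder $i$ bids above the top bid of $j$. This set is an interval ending at $1$, possibly empty, of length $(H_i-H_j)_++O(\|\theta\|^2)$.

On $A_{ij}$ we have $G_i=1+O(\|\theta\|)$. The term of bidder $j$ is absent there from $(v-b)\partial_b\log G_i$, whereas in (2) that term equals $p_j/P_i+O(\|\theta\|)$. Hence, for almost every $x$, equation (3) is replaced by
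$$-\partial_b\bar u_i=\frac{x^{P_i+1}}{P_i}L_iz+\sum_{j\ne i}\mathbb I(x\in A_{ij})\Big(\frac{p_j}{P_i}+O(\|\theta\|)\Big)+O(x^{P_i}\|\theta\|^2).$$
In particular, $\|g\|=O(\|\theta\|)$. Put $W=\chi(x)x^{S+1}$. Since $\theta_i^\top g_i=s\int_0^1r_iz_ix^{p_i}dx$, we obtain
$$\frac{P_i}s\,\theta_i^\top g_i=\int_0^1Wz_iL_iz\,dx+W(1)\sum_{j\ne i}p_ip_jH_i(H_i-H_j)_++O(\|\theta\|^3).$$

*Step 2: summing over bidders.* Let $Q=\sum_{i<j}z_iz_j$, so that $\sum_iz_i\sum_{j\ne i}z_j'=Q'$. As $W(0)=0$,
$$\int_0^1WQ'=W(1)\sum_{i<j}p_ip_jH_iH_j-\int_0^1W'Q.$$
The boundary terms of each pair combine to a square:
$$H_iH_j+H_i(H_i-H_j)_++H_j(H_j-H_i)_+=\max\{H_i,H_j\}^2\ge0.$$
Writing $\sigma=xW'/W$, we conclude that
$$\sum_i\frac{P_i}s\,\theta_i^\top g_i\ \ge\ \int_0^1\frac Wx\Big(\sum_ia_iz_i^2-\sigma Q\Big)dx-O(\|\theta\|^3).\tag{10}$$

*Step 3: positivity.* For the utility gradient, $0<\sigma=S+1\le1.1n+1$. For the tuned gradient,
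$$\sigma=S-n+3+M-2Mx\in[3-M,\ 3+2M].$$
Since $n\ge2$ and $M\le n/10$, both cases give $|\sigma|\le1.7n$. We also have
$$|Q|\le\frac{n-1}2\sum_iz_i^2,\qquad a_i\ge\frac{n(n-1)}{1+\eta}\ge0.9\,n(n-1).$$
The integrand in (10) is therefore at least $\frac{n(n-1)}{20}\frac Wx\sum_iz_i^2$. By linear independence of the features, there is $\lambda>0$ such that $\sum_iP_i\theta_i^\top g_i\ge\lambda\|\theta\|^2$ near $0$.

Together with $\|g\|=O(\|\theta\|)$, this shows that for small $\alpha$ each step near $0$ contracts $\sum_iP_i\|\theta_i\|^2$ by a fixed factor. The argument allows arbitrary $\theta_1,\dots,\theta_n$, so it covers shared parameters in particular. $\square$

#### C.2.2. Rigidity

*Proof of Lemma 3.4.* Since $p_i=S-P_i$, the weights in (8) satisfy
$$W_i\propto x^{S+2}\cdot x^{-P_i}\omega(P_i,s,x).$$
By hypothesis, $W_1$ and $W_2$ are linearly independent continuous functions. Hence there is $\xi\in C_c^\infty(0,1)$ with
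$$\int W_1\xi=1,\qquad\int W_2\xi=-1.$$
Choose $\xi_0\in C_c^\infty(0,1)$ equal to $1$ on the support of $\xi$. Define the two features $\phi_i=x\zeta_i/p_i$ through
$$\zeta_1=\xi_0\cos Kx,\qquad\zeta_2=\xi\sin Kx.$$
By (8), $g=J_K\theta+o(\|\theta\|)$, where
$$J_K=\begin{pmatrix}a_1\int W_1\zeta_1^2/x&(n-1)\int W_1\zeta_1\zeta_2'\\[3pt] \int W_2\zeta_2\zeta_1'&a_2\int W_2\zeta_2^2/x+(n-2)\int W_2\zeta_2\zeta_2'\end{pmatrix}.$$
Up to terms bounded uniformly in $K$, the products $\zeta_1\zeta_2'$, $\zeta_2\zeta_1'$ and $\zeta_2\zeta_2'$ equal $K\xi\cos^2Kx$, $-K\xi\sin^2Kx$ and $\frac K2\xi^2\sin2Kx$, respectively. The Riemann–Lebesgue lemma gives
$$\frac{J_K}K\longrightarrow\frac12\begin{pmatrix}0&n-1\\1&0\end{pmatrix}\qquad\text{as }K\to\infty.$$
Fix $K$ with $\det J_K<0$. For every $\alpha>0$, the matrix $I-\alpha J_K$ then has two distinct real eigenvalues, one of which exceeds $1$.

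It remains to pass to the nonlinear iteration. In eigencoordinates, let $y$ collect the coordinates whose eigenvalues have modulus above $1$, and let $\Lambda>1$ be the smallest such modulus. Let $y'$ be the remaining coordinate, if there is one. In a small ball around $0$, the nonlinear remainder of one step has norm at most $\frac{\Lambda-1}4(|y|+|y'|)$. If $|y'|\le|y|$, the next iterate therefore satisfies
$$|y'_{\rm new}|\le\frac{\Lambda+1}2|y|\le|y_{\rm new}|.$$
So the cone $|y'|\le|y|$ is preserved inside the ball, and $|y|$ grows geometrically. Every trajectory that starts at a nonzero point of this cone leaves the ball. $\square$

*Proof of Theorem 3.5.* Call $P,P'\in I_n$ equivalent if $x^{-P}\omega(P,s,x)$ and $x^{-P'}\omega(P',s,x)$ are proportional. Write a given $P\in I_n$ as $(n-1)q$ with $q\in[1,1+\eta]$.

For any $p\in[1,1+\eta]\setminus\{q\}$, the auction with exponents $(p,q,\dots,q)$ and scale $s$ is $\eta$-uniform, by the assumption on $s$. It has $P_1=P$ and $P_2=P+p-q$. Stability and Lemma 3.4 force these two numbers to be equivalent.

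As $p$ ranges over $[1,1+\eta]$, the numbers $P+p-q$ cover a neighborhood of $P$ relative to $I_n$. Every equivalence class is thus relatively open. Since $I_n$ is connected, there is only one class. $\square$

### C.3. Convergence Analysis

#### C.3.1. The Linear Model

*Proof of Lemma 4.1.* Absorb $\mathbb E[\omega]$ into $\alpha$. By (9), one step sends $e$ to $\Psi(e)+o(\|e\|)$, where
$$\Psi(e)=\Pi\big((I-\alpha J)e\big),\qquad\Pi(\delta,c)=(\delta,\max\{c,0\}).$$
The map $\Psi$ is Lipschitz and positively homogeneous. Induction on $t$ therefore gives
$$E_t(\alpha)=\sup\{\|\Psi^t(e)\|:\ \|e\|=1,\ c\ge0\}.$$

The matrix $J=\Sigma D$ is self-adjoint and positive definite for the inner product $e^\top De'$. Its trace is $\tau=m_2+\kappa$ and its determinant is $\kappa V$. Let $\lambda_1\le\lambda_2$ be its eigenvalues. The Rayleigh quotient at $(0,1)$ gives $\lambda_2\ge\kappa$, so
$$\kappa V/\tau\le\lambda_1\le V.$$
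We will also use $\frac12\le\kappa<1$ and $\bar v\le1.1$, which give $V\le1.1\Delta$ and $\tau^2<5$.

**Upper bound.** Take $\alpha=1/\tau$. The projection is nonexpansive in the $D$-norm. Hence $\Psi$ contracts this norm by the factor $1-\lambda_1/\tau\le1-V/10$. It follows that $E_t\le\sqrt2\,(1-V/10)^t$, which proves part 2.

**Lower bound.** We claim that $E_{2k}(\alpha)\ge(1-40\Delta)^k$ for all $k$ and all $\alpha>0$.

Suppose first that $\alpha\tau\le2$. Then $\alpha\le4$, so $\alpha\lambda_1\le5\Delta<1$. Let $\ell$ be a unit left eigenvector for $\lambda_1$ whose second entry is nonnegative. The projection can only increase $c$, so
$$\ell^\top\Psi(e)\ge(1-\alpha\lambda_1)\,\ell^\top e.$$
Starting from the feasible direction $e=\ell$ gives $E_t\ge(1-5\Delta)^t$, which implies the claim.

Now suppose that $\alpha\tau>2$, and start from $e=(-1,0)$. The first iterate is $(\alpha m_2-1,\ \alpha m_1)$. Before projection, the second iterate is
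$$\big(-\mu,\ \alpha m_1(2-\alpha\tau)\big),\qquad\text{where }\mu=(1-\alpha m_2)^2+\alpha^2\kappa m_1^2.$$
Its second entry is negative, so $\Psi^2(e)=\mu e$. It suffices to show that $1-\mu\le40\Delta$. Expanding gives
$$1-\mu=\alpha m_2(2-\alpha\tau)+\alpha^2\kappa V.$$
There are three cases.

- If $m_2\le2m_1^2$ and $\alpha\kappa\ge4$, then $V\le m_2/2$. Hence $1-\mu\le\alpha m_2(2-\alpha\kappa/2)\le0$.
- If $m_2\le2m_1^2$ and $\alpha\kappa<4$, then $1-\mu\le\alpha^2\kappa V\le32V\le40\Delta$.
- If $m_2>2m_1^2$, then $m_2/m_1<2\Delta$. Minimizing $\mu$ over all $\alpha$ gives $1-\mu\le m_2^2/(m_2^2+\kappa m_1^2)\le8\Delta^2\le40\Delta$.

This proves the claim. Since $40\Delta\le\frac12$, we obtain $E_t\ge\exp(-40\Delta t)$ for even $t$. One of $N(d)$ and $N(d)+1$ is even, and $N(d)\ge1$. Therefore
$$2N(d)\ge N(d)+1\ge\frac1{40\Delta}\log\frac1d.\qquad\square$$

#### C.3.2. The Quadratic Lower Bound

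*Proof of Theorem 4.2.* Choose an integer $n_0\ge1+1/\eta$ such that the rule is $(k,\eta)$-stable for all $k\ge n_0$. Let $n>n_0$ and $s_n=\frac{n-1}n$. For every $k\ge n_0$ and $P\in I_k$,
$$1-\eta\le s_n\le s_n(1+1/P)\le1+\eta.$$
Theorem 3.5 thus applies with $k$ bidders and scale $s_n$. Since $\eta(k-1)\ge1$, the interval $I_k$ contains the number $k$, so
$$\omega(k,s_n,x)\propto x\,\omega(k-1,s_n,x).$$
Applying this for $k=n_0,\dots,n-1$ gives
$$\omega(n-1,s_n,x)\propto x^{j}\,\omega(n_0-1,s_n,x),\qquad j=n-n_0.$$
In the benchmark $v=x$, and this function is proportional to the density of the tilted prior.

Let $A$ be the maximum of $\omega(n_0-1,\cdot,\cdot)$ on $[\frac12,1]\times[0,1]$. Let $B>0$ be its minimum on $[\frac12,1]^2$. Neither depends on $n$. Under the tilted prior,
$$\mathbb E(1-v)^2\le\frac{A\int_0^1x^j(1-x)^2dx}{B\int_{1/2}^1x^jdx}\le\frac{4A}{B(j+2)(j+3)}.$$
Hence $V=O(n^{-2})$ and $m_1\to1$, so $\Delta=O(n^{-2})$. Part 1 of Lemma 4.1 gives $N(d)=\Omega(n^2\log\frac1d)$.

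The utility gradient is regular by Proposition 3.1 and stable by Theorem 3.3. Its tilted prior in the benchmark has density $(n-1)x^{n-2}$ and variance $\frac{n-1}{n^2(n+1)}$. Part 2 of Lemma 4.1 recovers the upper bound $O(n^2\log\frac1d)$ of Huang et al. $\square$

#### C.3.3. Tuned Rules

*Proof of Theorem 4.3 (Part 1: lower bound).* Take $s=\frac{n-1}n$. For every $P\in I_n$ we have $1-\eta\le s(1+1/P)\le1$, so Theorem 3.5 applies. Write $\omega_0(x)=\omega(n-1,s,x)$.

For each integer $k$ with $0\le k\le\eta n$, consider the symmetric auction with exponent $p=1+k/n$ and scale $s$. Under its tilted prior, $x$ has density proportional to
$$x^{(n-1)(p-1)}\,\omega_0(x)\,x^{p-1}=x^k\omega_0(x).$$
Define
$$R_k=\frac{\int_0^1x^{k+1}\omega_0\,dx}{\int_0^1x^k\omega_0\,dx}\in(0,1).$$
In this auction,
$$0<\Delta=\frac{m_2}{m_1}-m_1=\bar v\,(R_{k+1}-R_k)\le R_{k+1}-R_k.$$
These $\lfloor\eta n\rfloor+1$ differences telescope to a sum below $1$. One of the auctions therefore has $\Delta<1/(\eta n)\le\frac1{80}$. Part 1 of Lemma 4.1 gives $N(d)\ge\frac{\eta n}{80}\log\frac1d$. $\square$

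*Proof of Theorem 4.3 (Part 2: upper bound).* Local convergence in feature models was proved in Appendix C.2.1. We next check regularity.

In an interior model $s_G=s$, and (3) and (4) apply directly. In the linear model,
$$\frac b{s_G}=\frac{wv+c}{w\bar v+c}\in[x,1],$$
and this ratio tends to $x$ as $e\to0$. Since $P\ge n-1$,
$$x^{P-1}\chi(b/s_G)\le x^{P-1}\max\{1,\ x^{2-n+M}\}\le1.$$
By (5) and (6), the rule is therefore regular, with gain $(P+1)x^{P-1}\chi(x)/s$.

In a symmetric auction with exponent $p$, put $k=n(p-1)\in[0,M]$. Under the tilted prior, $x$ has density
$$f(x)\propto x^{k+M}e^{-2Mx}\qquad\text{on }[0,1].$$
This density is maximal at $x_0=\frac{k+M}{2M}\in[\frac12,1]$, where $(\log f)'=0$. Let $\varrho=\frac1{4\sqrt{1+M}}$. On $[x_0-\varrho,x_0]\subseteq[\frac14,1]$ we have $(\log f)''\ge-32M$, so on this interval
$$f\ge f(x_0)\exp(-16M\varrho^2)\ge f(x_0)/3.$$
Since $f$ integrates to $1$, it follows that $\max f\le3/\varrho$.

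A density bounded by $C$ has variance at least $1/(12C^2)$, with equality for the uniform density. Hence
$$V\ge\frac{\bar v^2\varrho^2}{108}=\Omega\Big(\frac1{1+\eta n}\Big).$$
Part 2 of Lemma 4.1 gives $N(d)=O\big((1+\eta n)\log\frac1d\big)$. $\square$
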